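**METHODOLOGY ARTICLE**

Claude

*Autonomous unpublished manuscript*

# Posterior Concentration in Gaussian Hidden Markov Models and the Number of Symbols Needed to Discretize Them

## Abstract

**Background:** Inference in Hidden Markov Models (HMM) with continuous observations can be accelerated by rounding the observations or by discarding state paths. The usual error bounds need separated states or fast mixing. Copy number data with long, faint segments has neither.

**Results:** We consider T observations drawn from a Gaussian HMM with a fixed number N of states, bounded means, and variances bounded above and below. Transition probabilities are arbitrary. The parameters may be known, or drawn from any prior and integrated out. With overwhelming probability, the posterior variance of the hidden signal is at most (log T)^{50N} in all directions simultaneously.

Consequently, rounding to O(N log log T) bits per observation preserves the Bayes mean squared error of every bounded function of the states and parameters, up to a factor 1+o(1) and an additive term smaller than every power of 1/T. For N ≥ 3 this order is optimal. In some HMM, a binary call that is 99% correct on the raw data is at most 51% correct after any scalar quantization to c(log T)^{(N−2)/2} symbols. For a known common variance we also bound the error caused by discarding any set of paths.

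**Conclusions:** For data drawn from such a model with N ≥ 3, the worst-case precision required of a scalar discretization is Θ(N log log T) bits as T grows.

## Background

Bayesian segmentation of copy number data runs the forward-backward recursions many times over one long sequence. For discrete observations, repeated words can be exploited to save time [2]. Mahmud and Schliep [1] rejected this route for continuous data, arguing that an alphabet small enough to compress well would lose too much information. They grouped observations into blocks instead, and discarded all paths that change state inside a block. Wavelet-based samplers follow the same principle [3].

Two questions arise. How many symbols does a faithful discretization need? And why should discarding paths be harmless? Lemma 1 of [1] bounds the mass lost in one block of a symmetric HMM. Over many blocks these losses multiply, so the retained paths may carry almost none of the posterior.

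Both questions concern the sensitivity of the posterior. High-rate quantization theory treats independent observations [4] and processes satisfying mixing conditions [5]. Transport inequalities for Markov chains require contraction [6]. Forgetting rates of HMM posteriors depend on the smallest transition probability or on similar constants of the model [7,8]. These bounds deteriorate as segments become long. Stochastic localization applies to every prior, but its general bounds concern the expected covariance matrix, or averages over the noise level [9]. They do not control the worst direction for the data at hand. To our knowledge, no polylogarithmic bound on that direction, uniform over transition probabilities, has been published.

Our proof borrows three ideas. Reducing a width by one at a time, and nesting amplifiers for the converse, is the pattern of the coin problem for branching programs [10,11]. Lemma 5 adapts the monotonicity of Rayleigh quotients proved by Klartag and Putterman for log-concave measures [12]. The division of a chain into classes that rarely communicate is in the spirit of the decomposition-separation theorem [13].

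This paper

- proves a concentration inequality for Gaussian HMM posteriors with no mixing, separation or identifiability condition,
- determines the worst-case order of the number of bits needed per observation, and
- converts the mass retained by a block sampler into a bound on the error of its mean profile.

## Methods

### HMM

Fix N ≥ 2 and B ≥ 1. Given the path q, the observations are independent, with O_t ~ N(μ_{q_t}, σ²_{q_t}), |μ_i| ≤ B and 1 ≤ σ_i ≤ B. A *model* is either of the following.

1. The parameters θ are known. The transition matrix may change with t.
2. The chain is homogeneous, and θ = (A, π, μ, σ) is drawn from an arbitrary prior respecting these bounds.

Probabilities refer to the model, including the prior. Write

$$O=X+Z,\qquad X_t=\mu_{q_t}+(\sigma_{q_t}^2-1)^{1/2}\xi_t ,$$

with Z and ξ independent standard normal vectors. We call X the *signal*. If all σ_i = 1, it is the piecewise constant copy number profile.

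Put K = ⌈2 log T⌉. Constants C, c > 0 depend only on N and B, and T is large in terms of these. A quantity is *negligible*, written negl, if its absolute value is at most e^{−cK²}. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Multiplication by e^{CK} preserves negligibility.

We clip each ξ_t at ±log T, so that |X_t| ≤ BK. This changes the joint law negligibly, and Theorem 2 therefore holds with or without clipping.

### Varying the noise

Let U_s = sX + W_s, where W is an independent Brownian motion in ℝ^T. Then U_1 = O, and U_s/s is X observed with noise variance 1/s. The posterior ν_s given the process up to time s depends only on U_s. For bounded F, the filtering equation gives

$$\frac{d}{ds}\,E\big(E[F\mid U_s]\big)^2=E\,\big|\mathrm{Cov}(F,X\mid U_s)\big|^2. \tag{1}$$

### The spread of an interval

Call an N-state chain q_0,…,q_T, not necessarily homogeneous, *regular* if

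- all initial and transition probabilities are at least e^{−K}, and
- given q, the X_t are independent with laws G_{q_t} on [−BK, BK], where G_i ≥ e^{−K}G_j for all i, j.

Under ν_s the path is again Markov. Emission weights of different states differ by a factor of at most e^K, and so do backward variables. Hence its transition probabilities and two-time marginals are at least e^{−CK}.

A *pin* of an interval J = (t,t′] is a condition q_t = i, q_{t′} = j. Let m_J(i,j) be the mean of (X_u)_{u∈J} under ν_s and this pin. It depends only on the observations in J. The *spread* of I is

$$D_s(I)=\max_{J\subseteq I}\ \max_{i,j,i',j'}|m_J(i,j)-m_J(i',j')|^2 .$$

A pinned mean, restricted to a subinterval, is a convex combination of the pinned means of that subinterval. So spread is subadditive over adjacent intervals.

**Lemma 1.** For every regular N-state chain, D_1((0,T]) ≤ K^{23N+3} w.o.p.

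*Proof.* See Appendix.

**Lemma 2.** Under any mixture of the pinned posteriors on I, and for every vector v,

$$\log E\,e^{\langle v,X_I-EX_I\rangle}\le CK\,(D_s(I)+K^2)\,|v|^2 .$$

*Proof.* Reveal the end states, then the midpoint states of a recursive bisection, then the X_t. Revealing the ends or the midpoint of J moves the conditional mean of ⟨v,X_I⟩ within a range of |v_J|(2D_s(I))^{1/2}. Revealing X_t moves it within 2BK|v_t|. Each position lies in O(K) of the intervals J. Apply Hoeffding's lemma to each increment. ∎

### Rounding and thresholds

The next lemma reduces rounding to added Gaussian noise. It uses the Fourier description of quantization [14].

**Lemma 3.** Let T^{−2} ≤ v ≤ 1 and 0 < h ≤ √v/K³. There is a density g with the following property. For every x, rounding a N(x,1) variable to hℤ and adding an independent draw from g gives a law within negligible total variation of N(x,1+v).

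*Proof.* See Appendix.

**Lemma 4.** For N ≥ 3 there are a homogeneous N-state chain with signal X_t ∈ {0,1}, and numbers s_− < s_+ of order T^{−1/2}, such that:

- s_+/s_− − 1 ≤ C(log T)^{−(N−2)};
- the total variation distance between √s X + Z and Z is at least 0.98 at s_+, and at most 0.01 at s_−;
- the state changes with probability at most CT^{−1/2} per step;
- the chain starts outside an absorbing state with X = 0, and reaches it in expected time at most CT^{1/2+1/50}.

*Proof.* See Appendix.

## Results

Throughout this section Λ = (log T)^{50N}.

### Posterior concentration

**Theorem 1.** In every model, w.o.p. the posterior ν of (θ,q,X) given O satisfies ‖Cov_ν(X)‖_op ≤ Λ. On the same event, every probability law ν′ satisfies

$$|E_{\nu'}X-E_\nu X|^2\le \Lambda\,\big(1+\mathrm{KL}(\nu'\,\|\,\nu)\big).$$

*Proof.* Let θ\* be the parameter that generated the data. For each θ, form the disjoint union of the chains θ\* and θ, with initial weight 1/2 each and a uniform dummy state q_0. Modify it in three ways.

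- Round μ_i and (σ_i²−1)^{1/2} towards zero to multiples of T^{−3}.
- Replace each transition row by a probability vector that dominates 1−1/T times the row and whose entries are positive multiples of T^{−2}.
- Mix each emission law G_i with weight 1/T of the average emission law.

The result is a regular chain with 2N states, and at most e^{CK} different chains arise. Denote its observation density by $\bar p_\theta$, its posterior expectation by $\bar E_\theta$, and its posterior mean by $\bar m_\theta$.

W.o.p. max|O_t| ≤ CK. On that event the first modification changes likelihoods by a factor of at most 2, and it moves X by at most 1. The other two lose at most a constant factor. Therefore, for all v,

$$p_\theta(O)\,E_\theta\big[e^{\langle v,X\rangle}\mid O\big]\le Ce^{|v|}\,\bar p_\theta(O)\,\bar E_\theta\, e^{\langle v,X\rangle}. \tag{2}$$

The same holds with θ\* on the left. Taking v = 0 shows that Lemma 1 applies w.o.p. to all the modified chains at the actual data. With S = K^{46N+5}, Lemma 2 gives

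$$\log \bar E_\theta\, e^{\langle v,X-\bar m_\theta\rangle}\le S|v|^2 .$$

Let p be the marginal density of O. By Markov's inequality and a union bound, w.o.p. every $\bar p_\theta(O)$ is at most e^{K²} min(p_{θ\*}(O), p(O)).

Put m\* = E_{θ\*}[X|O]. Applying (2) to θ\* and −v, together with Jensen's inequality, gives

$$\langle v,\bar m_\theta-m^*\rangle\le 2K^2+|v|+S|v|^2 .$$

Now integrate (2) over the prior and divide by p(O):

$$\log E_\nu\, e^{\langle v,X-m^*\rangle}\le 5K^2+3S|v|^2 . \tag{3}$$

The inequality E_{ν′}f ≤ KL(ν′‖ν) + log E_ν e^f, optimized over v, yields

$$|E_{\nu'}X-m^*|^2\le 12S\,\big(\mathrm{KL}(\nu'\|\nu)+5K^2\big).$$

Use this for both ν′ and ν to obtain the second claim. Taking |v| = K/√S in (3) bounds the variance in every unit direction by CSK². Finally, CSK² ≤ Λ. ∎

### Discretization

Write mmse(F|Y) = E Var(F|Y).

**Theorem 2.** In every model, the following hold for every function F of (θ,q) with |F| ≤ 1.

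(a) For 1/2 ≤ s ≤ 1,

$$\mathrm{mmse}(F\mid U_s)\le e^{2\Lambda(1-s)}\big(\mathrm{mmse}(F\mid O)+e^{-c\log^2T}\big).$$

(b) Let 1/T ≤ ε ≤ 1. Obtain Q by rounding each O_t to a multiple of h = √ε (log T)^{−27N} and clipping at ±log²T. This uses at most 3(log T)^{28N}/√ε symbols, and

$$\mathrm{mmse}(F\mid Q)\le(1+\varepsilon)\,\mathrm{mmse}(F\mid O)+e^{-c\log^2T}.$$

*Proof.* (a) Theorem 1, applied to the signal √s X, gives ‖Cov(X|U_s)‖ ≤ 2Λ w.o.p. Also

$$|\mathrm{Cov}(F,X\mid U_s)|^2\le\|\mathrm{Cov}(X\mid U_s)\|\;\mathrm{Var}(F\mid U_s).$$

By (1), the derivative of mmse(F|U_s) is therefore at least −2Λ mmse(F|U_s) − negl. Integrate.

(b) W.o.p. the clipping has no effect. Take v = ε/(4Λ). By Lemma 3, Q can be turned into X plus Gaussian noise of variance 1+v, up to negligible total variation. Apply (a) with s = 1/(1+v). ∎

**Remark 1** The quantizer depends neither on F nor on the parameters. By orthogonality, the mean squared difference between E[F|Q] and E[F|O] is at most ε·mmse(F|O) + negl. This covers the posterior probability of any event, such as a gain at one probe or a deletion somewhere on a chromosome.

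**Theorem 3.** For N ≥ 3 there are a homogeneous N-state HMM with unit variances and a binary function F of q_1 with the following properties. From O, F can be predicted with error probability at most 0.01. If each O_t is separately mapped to one of m ≤ c(log T)^{(N−2)/2} symbols, every predictor has error probability at least 0.49. The maps may be randomized independently of the data, and may depend on t and on the model.

*Proof.* Take the chain of Lemma 4 with means 0 and √s, where s = s_+. With probability 1/2, start it in the absorbing state instead, and let F indicate this event. Lemma 4 gives the first claim. For the second, condition on the randomization. It suffices to show that the two laws of the symbols are at distance at most 0.02.

Put T_0 = T^{1/45}. Set X to zero after time T^{1/2}T_0. Before that time, make X constant on cells of length n = ⌈T^{1/2}/T_0²⌉. The first change has an effect with probability o(1). The second moves √s X by expected squared norm O(T_0ns) = o(1). So the law of the observations changes by o(1), at s_+ and at s_−. There are O(T_0³) cells.

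Under pure noise, let Q_t be the symbol at t. Its likelihood ratio is

$$r_t=E\big[e^{\sqrt s Z_t-s/2}\mid Q_t\big].$$

The Gaussian rate-distortion bound [16] gives E Var(Z_t|Q_t) ≥ m^{−2}. For small enough c it follows that

$$\mathrm{Var}\,r_t\le s\,(1-m^{-2}+C\sqrt s)\le s_- .$$

Choose s_t ≤ s_− so that r′_t = exp(√s_t Z_t − s_t/2) has the same variance as r_t.

Let r and r′ be the products of these variables over one cell. Each factor has mean 1 and third absolute central moment O(s^{3/2}). Partial products have third moment at most e^{3ns} ≤ C. Replacing one factor at a time gives, for smooth φ,

$$|E\varphi(r)-E\varphi(r')|\le C\sqrt s\,\|\varphi'''\|_\infty .$$

Smoothing the absolute value at scale s^{1/6} shows that E|r−x| and E|r′−x| differ by at most Cs^{1/6}, uniformly in x.

The distance to be bounded is E|L−1|/2, where L is the likelihood ratio of all symbols. L is affine in each cell product. The coefficient is nonnegative, independent of that cell, and of mean at most 1. Replacing all cells therefore costs O(T_0³s^{1/6}) = o(1). After replacement, L is the likelihood ratio of Gaussian observations of strengths s_t ≤ s_−. By data processing, the distance is at most 0.01 + o(1). ∎

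**Remark 2** In this example the mmse of F rises from at most 0.01 to at least 0.24 as s falls from s_+ to s_−. By the proof of Theorem 2(a), the bound Λ in Theorem 1 cannot be replaced by o((log T)^{N−2}).

### Discarding paths

**Corollary.** Suppose all σ_i = 1. W.o.p., every set 𝒜 of paths with ν(𝒜) > 0 satisfies

$$\sum_{t=1}^T\big(E_\nu[\mu_{q_t}\mid q\in\mathcal A]-E_\nu[\mu_{q_t}]\big)^2\le\Lambda\Big(1+\log\frac1{\nu(\mathcal A)}\Big).$$

*Proof.* Apply Theorem 1 to ν′ = ν(·|q∈𝒜). ∎

The sampler of [1] targets this conditional law, with 𝒜 the paths that are constant on blocks. The blocks may depend on the data in any way. If T′ blocks retain mass (1+ε)^{−T′}, the total squared error is at most Λ(1+εT′), although the retained mass may be exponentially small.

## Discussion

### Is discretization viable?

Theorem 3 confirms the objection in [1] for every fixed alphabet, already with three states. Theorem 2 shows that the alphabet need only grow polylogarithmically. For a homogeneous model with fixed N and ε, words of length proportional to log T/log log T can then be tabulated, as in [2]. Inference on the symbols must use the exact bin probabilities as emission probabilities.

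### Limitations

The results are asymptotic, and the constants are too large to choose a bin width in practice. The exponents (N−2)/2 and 28N agree only in order. The data must come from the model, which excludes unmodelled outliers. Theorem 3 concerns quantizers acting on one observation at a time, and does not rule out summing over blocks first. The Corollary concerns the target of a sampler and says nothing about its convergence time.

## Conclusions

For a Gaussian HMM with bounded emission parameters, the number of states limits the sensitivity of the posterior on typical data, however rare the transitions and however close the means. The worst-case sensitivity is (log T)^{Θ(N)}. It determines the precision needed for scalar discretization and bounds the effect of discarding paths. The exact exponent, and the case of heavy-tailed noise, remain open.

## Appendix

### A reverse inequality

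**Lemma 5.** Let X ∈ [−BK,BK]^n, n ≤ T, and F ∈ [−1,1] be jointly distributed. Put V_τ = τX + W_τ and H(τ) = E(E[F|V_τ])². Let 0 < w ≤ 1 and τ_0 ≥ w/2. Suppose that ‖Cov(X|V_τ)‖ ≤ 1/w w.o.p. for each τ ∈ [τ_0, τ_0+w/2]. Then

$$H'(\tau_0)\le (CK/w)\,\big(H(\tau_0)+e^{-K}\big).$$

*Proof.* Write f(y) = E[F|V_τ=y], u = ∇f = Cov(F,X|V_τ=y), and Σ = Cov(X|V_τ=y). Along the observations f is a martingale. Differentiating its equation in y gives du = ∇²f dŴ − Σu dτ, where Ŵ is the innovation process. Thus

$$H'=E|u|^2,\qquad H''=E\|\nabla^2f\|_{HS}^2-2E\langle u,\Sigma u\rangle .$$

The density p of V_τ satisfies ∇² log p = Σ − I/τ. For 𝓛 = Δ + ∇log p·∇, integration by parts gives

$$H'=-E[f\mathcal Lf],\qquad E(\mathcal Lf)^2=E\|\nabla^2f\|_{HS}^2+H'/\tau-E\langle u,\Sigma u\rangle .$$

There are no boundary terms, because f has bounded derivatives and p has Gaussian tails. By Cauchy–Schwarz and the hypothesis,

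$$H''\ge \frac{H'^2}{H+e^{-K}}-\frac{3H'}{w}-\mathrm{negl}.$$

So ω = H′/(H+e^{−K}) satisfies ω′ ≥ −3ω/w − negl. Hence ω ≥ e^{−3/2}ω(τ_0) − negl throughout the interval. Its integral there is at most K+1, since 0 ≤ H ≤ 1. ∎

### Proof of Lemma 1

For an N×N matrix, put

$$\delta_k(P)=\max_{|I|=k}\ \sum_{|J|=k}|\det P_{I,J}| ,\qquad \delta_{N+1}=0 .$$

This is the ℓ¹ operator norm of the k-th exterior power, so it is submultiplicative. Set

$$\eta=K^{-3},\quad r=K^2,\quad \Lambda_k=K^{3+23(N-k)},\quad w_k=K^{-8}/\Lambda_k .$$

We prove the following statement for k = N,…,0.

**(H_k)** There is a partition of (0,T] into blocks, determined by the observation process up to time 1−w_k, such that w.o.p.

(i) every block has D_s ≤ Λ_k whenever |s−1| ≤ w_k;

(ii) the transition matrix of ν_{1−w_k} across every block but the last has δ_{k+1} ≤ η.

Single positions satisfy (H_N). Stochastic matrices have δ_1 = 1, so (H_0) forces a single block and gives the lemma. Assume (H_k) with k ≥ 1, and write w = w_k.

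**Step 1: the remaining observations are weak.** Condition on the process up to time 1−w. By Markov's inequality, we may assume that (ii) holds and that (i) is still overwhelming. The states z_b at the block boundaries form a Markov chain with matrices P_b, whose entries are at least e^{−CK}.

Fix τ ∈ [w/2, 3w/2]. Let y_b be the restriction of U_{1−w+τ} − U_{1−w} to block b. Given z, the y_b are independent. Let R_b be the law of y_b under the pin (1,1), and let R be the product of the R_b. Let L_b(i,j) be the density of y_b under the pin (i,j), relative to R_b.

Call y_b *good* if all |log L_b(i,j)| ≤ η and the block has spread at most Λ_k at time 1−w+τ. Each pin has probability at least e^{−CK}, so (i) is overwhelming under each pin. Under one pin, the log-likelihood ratio of another is, as a function of τ, a continuous martingale minus half its quadratic variation. That variation integrates the squared difference of the pinned means, so w.o.p. it is at most 2wΛ_k = 2K^{−8}. By the exponential martingale inequality, y_b is good w.o.p. under every pin.

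Fix a small γ > 0 depending only on N. Cut all blocks but the last greedily into *units*. A unit is a maximal *run* of n ≥ 0 blocks with δ_k(P_1⋯P_n) ≥ 1−γ, followed by one further block. Each new block consists of K² units. The last new block takes the leftover units, the final run and the last old block.

**Step 2: classes within a run.** Let n ≥ 1 and ζ = √γ. Constants in O(ζ) do not depend on γ.

A determinant is bounded by the corresponding permanent. So there are k starting states from which independent copies of the chain end in distinct states with probability at least 1−γ. Let ρ_b^a be the law of z_b from the a-th of these states. Assign each final state j to an index a maximizing ρ_n^a(j). Then ρ_n^a gives mass 1−O(ζ) to the states assigned to a.

Let g_b^a(j) be the probability of ending in those states from z_b = j. The *label* of j at boundary b is an index a maximizing g_b^a(j). Started from ρ_b^a, the martingale g^a(z) has mean 1−O(ζ). With probability 1−O(ζ) it stays above 1/2, and the label remains a throughout.

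In particular, the ρ_b^a are within O(ζ) of probability vectors with disjoint supports. By (ii), the wedge product P_b(j,·) ∧ ρ_b^1 ∧ … ∧ ρ_b^k has ℓ¹ norm at most η. So each row of P_b is within O(ζ) of the span of the ρ_b^a. Pairing with g_b^a identifies the coefficients:

$$P_b(j,\cdot)=\sum_a g_{b-1}^a(j)\,\rho_b^a+O(\zeta). \tag{4}$$

For small γ this has three consequences.

(a) From any state, two or more further label switches have probability at most 1/2. So the number S of switches in the run satisfies P(S ≥ 2l | z_0) ≤ 2^{−l}.

(b) Independent copies with equal labels meet at the next step of the run with probability at least c. Indeed, g^a ≥ 1/k on states with label a.

(c) Restrict r consecutive matrices to label a, and multiply their entries by factors in [e^{−η}, e^η]. Their product has rank one, up to entrywise factors 1+negl.

To see (c), note that the modified rows have the form g(j)ρ + O(ζ), with 1/k ≤ g(j) ≤ 1. By backward induction, the row sums of each partial product are within a factor 2k of one another. The stochastic matrices obtained by normalizing with these sums have rows within O(ζ) of one another. So the normalized rows of the whole product differ by at most 2^{−r}, while their entries are at least e^{−CK}.

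**Step 3: local predictors.** The *window* of block b consists of blocks b−r,…,b+r. Call b *inner* if its window lies in the run. Applying (c) on both sides of b gives the following locality property.

**(L)** Condition on label a throughout the window, and on any set of the y_{b′}, those in the window being good. Up to factors 1+negl, the law of (z_{b−1},z_b) is unaffected by observations outside the window, and by conditions on states at or beyond its ends.

For inner b, condition on label a throughout the window. Let ψ_b^a be the density of y_b given y_{b−r},…,y_{b−1}, relative to R_b. Let m_b^a be the mean of X on block b given y on the window. For other b put ψ_b^a = 1. For good y_b we have ψ_b^a ∈ [e^{−η}, e^η].

Let a_b be the label of z_b. All but O(r(1+S)) blocks have an inner window with constant label. By the chain rule and (L), good observations on a unit satisfy

$$p(y\mid\text{labels, end states})=e^{O((1+S)/K)}\prod_{b\le n}\psi_b^{a_b}. \tag{5}$$

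We also need a concentration bound. Let f_b ∈ [0,1] depend on the window of b and vanish unless the whole window is good. Suppose y is generated block by block, with conditional densities in [e^{−η}, e^η] on good values. The actual law has this property. Then, for each interval of inner blocks, w.o.p.

$$c\sum E_Rf_b-CK^4\ \le\ \sum f_b\ \le\ C\sum E_Rf_b+CK^4 . \tag{6}$$

Indeed, within one residue class modulo 2r+1 the windows are disjoint, and the successive conditional means are within a factor 2 of E_R f_b. Apply the Chernoff bound to each class.

**Step 4: different means imply different predictions.** Fix labels a ≠ a′. Put

$$\iota_b=|m_b^a-m_b^{a'}|^2,\qquad d_b=(\psi_b^a-\psi_b^{a'})^2,$$

setting both to zero unless the window is good. Then ι_b ≤ Λ_k. We claim that, if b,…,b+r are inner,

$$E_R\,\iota_b\le\frac{CK}{w}\Big(r\sum_{b'=b}^{b+r}E_R\,d_{b'}+e^{-K}\Big). \tag{7}$$

Fix good observations on the window of b, except y_b. Let φ^a be the density of y_b given these and label a throughout the window. By (L), we may condition on label a throughout the run instead. The chain rule then gives, for good y_b,

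$$\varphi^a/\varphi^{a'}=\kappa\,(1+\mathrm{negl})\prod_{b'=b}^{b+r}\psi^a_{b'}/\psi^{a'}_{b'},$$

where κ ∈ [1/4,4] does not depend on y_b. The left side has mean 1+negl under φ^{a′}R_b conditioned on goodness. Since the mean minimizes squared deviation,

$$\int_{\rm good}(\varphi^a-\varphi^{a'})^2\,dR_b\le Cr\int_{\rm good}\sum_{b'=b}^{b+r}(\psi^a_{b'}-\psi^{a'}_{b'})^2\,dR_b+\mathrm{negl}. \tag{8}$$

Let a fair sign F choose between the two conditional laws of block b. Then

$$f=E[F\mid y_b]=\frac{\varphi^a-\varphi^{a'}}{\varphi^a+\varphi^{a'}},\qquad \mathrm{Cov}(F,X\mid y_b)=\tfrac12(1-f^2)(m_b^a-m_b^{a'}).$$

The law of this block is a mixture of pinned laws. By (i) and Lemma 2, its posterior covariance is w.o.p. at most CKΛ_k ≤ 1/w, at all observation times up to 2w. So Lemma 5 applies with τ_0 = τ.

Here H(τ) is at most C times the left side of (8), plus negl. By (1), H′(τ) ≥ c∫ι_b dR_b. Averaging over the fixed observations proves (7).

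**Step 5: the spread of a run.** For an interval J of blocks in the run, let J° consist of the blocks whose windows lie in J. Call (J,a,a′) *resolved* if Σ_{J°} E_R d_b ≥ K⁵. By (6) and (7), w.o.p. every unresolved triple satisfies

$$\sum_{b\in J^\circ}\iota_b\le CK^{10}/w. \tag{9}$$

Let z and z′ be independent posterior draws given y. Consider the event that z has label a throughout J and z′ has label a′ throughout J. Bound the product of the two posterior probabilities by its square root. This shows that the probability of the event is at most the Hellinger affinity of the two conditional laws of y on J.

On good data these laws have densities at most 2∏_{J°}ψ_b^a and 2∏_{J°}ψ_b^{a′}. Moreover,

$$\sqrt{\psi_b^a\psi_b^{a'}}\le \tfrac12(\psi_b^a+\psi_b^{a'})\,e^{-cd_b}.$$

The affinity is therefore at most negl + 2E exp(−cΣ_{J°}d_b), where y is generated from the averaged predictors on J° and from R_b elsewhere. For a resolved triple this is negligible, by (6).

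Thus, for an overwhelming set of y, the following has conditional probability 1−negl: each of z and z′ switches at most K² times, and the pair realizes no resolved triple. This remains true after pinning z and z′ arbitrarily at the ends of any subrun, because pins have posterior probability at least e^{−CK}.

For such a pair, cut the subrun at the switches into O(K²) intervals J. By (L), the mean of X on b ∈ J°, given the labels, the pins and y, is m_b^{a_b} + negl. Each J thus contributes at most CK^{10}/w to the squared distance between the two conditional means, by (9). The other O(K⁴) blocks contribute at most Λ_k each.

By Jensen's inequality, any two pinned means of the subrun are at squared distance at most CK^{12}/w. Intervals ending inside old blocks add at most 2Λ_k. By subadditivity, every new block has spread at most

$$CK^{14}/w\le\Lambda_{k-1}/2 .$$

This holds w.o.p. for each fixed τ. Pinned means are T^C-Lipschitz in (s,U_s). A union bound over a polynomially fine grid, with the Brownian modulus of continuity, gives (i) of (H_{k−1}).

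**Step 6: the rank drops.** Take τ = w − w_{k−1}. For one unit, let M be the product of the matrices (P_b(i,j)L_b(i,j)). Let

$$\tilde M=P_1\Psi_1\cdots P_n\Psi_nP_{n+1},$$

where Ψ_b is diagonal, with entry ψ_b^a at states of label a. Write ‖·‖ for the sum of absolute entries. By (5) and (a),

$$E_R\big[\|M-\tilde M\|;\ \text{good}\big]\le C/K. \tag{10}$$

Expand the k×k minors of M̃ by the Cauchy–Binet formula. A set of k states with distinct labels receives the factor ∏_aψ_b^a from Ψ_b. Any other set receives this factor times a number in [e^{−2kη}, e^{2kη}].

Run k independent copies of the chain from distinct states, and let V count the boundaries at which two of them share a label. Bounding determinants by permanents in the error term gives, on good data,

$$\delta_k(\tilde M)\le\Big(\delta_k(P_1\cdots P_{n+1})+\max_{\rm starts}E\big[e^{2k\eta V}-1;\ \text{no two copies meet}\big]\Big)\prod_{a,b}\psi_b^a .$$

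The first term in the bracket is below 1−γ, because the run is maximal. By (b), the probability that V > l and no copies meet is at most (1−c)^l. So the second term is O(η).

Each ∏_bψ_b^a has mean 1 under R, so their geometric mean over a has mean at most 1. Also

$$\delta_k(M)\le\delta_k(\tilde M)+C\|M-\tilde M\|\,(\|M\|+\|\tilde M\|)^{k-1},\qquad E_R\|M\|=N .$$

Hölder's inequality and (10) now give

$$E_R\big[\delta_k(M)^{1/k};\ \text{good}\big]\le(1-\gamma+C\eta)^{1/k}+CK^{-1/k}\le1-c .$$

Units are independent under R. For the product M across K² units, the same expectation is therefore negligible. The actual density of these observations relative to R is at most ‖M‖. By Markov's inequality, δ_k(M)/‖M‖^k is negligible w.o.p.

The posterior transition matrix across the new block is diag(Mβ)^{−1} M diag(β), where β is the backward vector. On good data the entries of β are within e^{CK} of one another, and so are those of M. Hence δ_k of this matrix is at most e^{CK}δ_k(M)/‖M‖^k ≤ η. This is (ii) of (H_{k−1}). ∎

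### Proof of Lemma 3

Let Y be the logistic variable with E e^{ωY} = (ω/2)/sin(ω/2) for |ω| < 2π. With φ_v the N(0,v) density, put

$$g_0(y)=E\big[\varphi_v(y+ihY);\,|Y|\le K^2\big]=\varphi_v(y)\,E\big[e^{h^2Y^2/2v}\cos(yhY/v);\,|Y|\le K^2\big].$$

Then |g_0| ≤ 2φ_v, and g_0(y) ≥ 0 for |y| ≤ K√v. Its Fourier transform is

$$e^{-v\omega^2/2}\,E\big[e^{h\omega Y};\,|Y|\le K^2\big].$$

So g_0 has integral 1−negl, and it is within negligible L¹ distance of a density g.

By Poisson summation, the rounded variable has characteristic function Σ_j χ(ω+2πj/h), where

$$\chi(\omega)=e^{i\omega x-\omega^2/2}\,\frac{\sin(h\omega/2)}{h\omega/2}.$$

For |ω| ≤ K/√v, the terms with j ≠ 0 and the truncation of Y have negligible effect. The product of the two transforms is then e^{iωx−(1+v)ω²/2} + negl. Outside this range, both the product and the Gaussian transform have negligible absolute integral.

Fourier inversion shows that the densities differ uniformly by a negligible amount. Both have negligible mass outside x ± CK, which gives the total variation bound. ∎

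### Proof of Lemma 4

Put ℓ_0 = ⌈√T⌉ and p = T^{−1/(100N)}. The chain of level 0 has one state, with X = 1. It is the *ground state* of that level. Level j+1 adds a new ground state with X = 0 and uses an integer d chosen below.

- From each old state, the chain jumps to the new ground state with probability 1/d. Otherwise it moves as before.
- From the new ground state, with probability p/d it moves as the old chain would from the old ground state. Otherwise it stays.

Started in its ground state, each chain is elsewhere with probability at most p at any given time.

Let L_n^i(s) be the likelihood ratio of n observations √s X + Z against pure noise, given q_0 = i. We omit i for the ground state. Norms are taken under pure noise. The distance Δ(n,s) = ‖L_n(s)−1‖_1/2 is continuous in s. Both Δ and the norms of L are nondecreasing in n and in s.

Let A_j = 2·20^j, and fix τ ≤ 1/200 small in terms of N. We choose exponents κ_j ∈ (1,2] and large integers Γ_j, in the order κ_0, Γ_0, κ_1, and so on. For each j ≤ N−2 we construct ℓ ∈ [ℓ_0, Cℓ_0p^{−2j}] and s_− < s_+ of order 1/ℓ_0 such that

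$$s_+/s_--1\le C(\log T)^{-j},\qquad \Delta(\ell,s_+)=\tau=\Delta(\Gamma_j\ell,s_-),$$

$$\max_i\|L^i_\ell(s_+)\|_{\kappa_j}\le A_j,\qquad \max_i\|L^i_{\Gamma_j\ell}(s_-)\|_{\kappa_j}\le A_j .$$

At level 0, L_n is lognormal and its law depends only on ns. Take ℓ = ℓ_0 and κ_0 = 2.

We will use the following test. Any k consecutive stretches of length ℓ can be coupled with independent copies, except with probability kp. By Hoeffding's inequality, repeating the best test at s_+ on these stretches gives false-alarm probability at most e^{−kτ²/2}. The probability of a miss is at most e^{−kτ²/2} + kp.

For the induction, drop the index j and put

$$d=\lfloor\Gamma\ell/(2\log A)\rfloor,\qquad \alpha=(\kappa-1)/4,\qquad 1-1/\kappa_{j+1}=(1-1/\kappa)/\Gamma .$$

The norms max_i‖L_n^i‖ are submultiplicative in n. Together with interpolation from ‖L‖_1 = 1, this gives

$$\max_i\|L_n^i(s)\|\le Ae^{n/2d} \tag{11}$$

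in two cases: in the κ-norm at s_−, and in the κ_{j+1}-norm for all s ≤ s_+. Primes will denote level j+1.

*The new chain is hard to detect at s_−.* Let Y_t(n) be the likelihood ratio of the first n steps of an excursion starting at t, averaged over its geometric duration. It is a martingale in n with Y_t(0) = 1. By (11), its increments after step ld have κ-norm at most Ce^{−l/2}. Telescoping over excursions gives

$$L'_n-1=\frac pd\sum_{t\le n}\pi_{t-1}\,\big(Y_t(n-t+1)-1\big),$$

where π_{t−1} ≤ L′_{t−1} is the forward weight of the ground state.

Split each Y_t into increments over d steps. For a fixed increment index and a fixed residue of t modulo d, the terms are martingale differences. The von Bahr–Esseen inequality [15] states that E|Σξ_i|^κ ≤ 2ΣE|ξ_i|^κ for martingale differences and 1 ≤ κ ≤ 2. It gives

$$\|L'_n-1\|_\kappa\le Cp\,(1+n/d)^{1/\kappa}\,\|L'_n\|_\kappa .$$

Hence Δ′(n_−,s_−) → 0 for n_− = ⌊dp^{−1−3α}⌋.

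*It is easy to detect at s_+.* Take k = ⌈4τ^{−2} log T⌉ and start the repeated test at every position. Under pure noise, an alarm occurs with probability at most 1/T. For large Γ, an excursion lasts kℓ steps with probability at least p^α. It then triggers an alarm with probability at least 1/2.

Successive cycles through the ground state are independent and have mean length O(d/p). So ⌈p^{−3α/2}⌉ of them end before n_+ = ⌈dp^{−1−2α}⌉, with probability tending to 1. Hence Δ′(n_+,s_+) → 1.

*The window narrows.* For n_+ ≤ n ≤ n_−, let s(n) be the least s with Δ′(n,s) = τ. It lies in [s_−,s_+] and is nonincreasing in n. This range of n contains at least c log T terms of a geometric progression with ratio Γ_{j+1}. Two consecutive terms ℓ′ and Γ_{j+1}ℓ′ therefore have values of s within C(s_+−s_−)/log T of each other. These values are the new s_+ and s_−.

*The moments stay bounded.* Use the κ_{j+1}-norm, and suppose Δ′(n,s) ≤ τ with s ≤ s_+. Put G = ‖L′_n‖. Splitting at the first visit to the new ground state and using (11) bounds the norm from every starting state by 5AG.

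Stop when L′ first exceeds 2. Stopping by time n is at least twice as likely under the chain as under noise, so under noise it has probability at most τ. One step multiplies L′ by 1−λ+λe^{√s O_t−s/2}, with λ ∈ [0,1] determined by the past. Stopping at t thus means that O_t exceeds a nonnegative threshold determined by the past. The excess is stochastically at most |N(0,1)|, so the stopped value has bounded conditional second moment. Therefore

$$G^{\kappa_{j+1}}\le 2^{\kappa_{j+1}}+C\tau\,(5AG)^{\kappa_{j+1}},$$

with C absolute. For small τ this gives G ≤ 4. All starting states then have norm at most 20A = A_{j+1}, which completes the induction.

*The final chain.* Take level N−2, started one step from its ground state. Add an absorbing state with X = 0, entered with probability 1/(√Γ ℓ) per step.

At s_−, the distance from pure noise is at most τ plus the probability of surviving Γℓ steps. This is at most 0.01 for large Γ. At s_+, the repeated test with k = ⌈Γ^{1/4}⌉ shows that the distance is at least 0.98 for large Γ and T.

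All jump probabilities are O(1/ℓ_0). The expected absorption time is O(ℓ) = O(T^{1/2+1/50}). ∎
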